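# Global Optimization with Tame Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study global maximization of a non-convex function from noisy evaluations, when the function belongs to a parametric model. Known $\sqrt T$ regret bounds for this problem rely on identifiability, curvature, or a special architecture. We remove these conditions for subanalytic models, which include standard neural networks of every width and depth. If the model is Lipschitz either in its $d$ inputs or in its $d$ parameters, there is an algorithm whose expected regret on **every** objective $f$ in the model is at most
$$C\sigma d^4\sqrt T+B_f .$$
Here $C$ is universal, $\sigma$ is the noise level, and $B_f$ does not depend on $T$. A single algorithm attains this bound for all Lipschitz semialgebraic functions on $[0,1]^d$, and hence for all ReLU networks, without knowing their size. For models that are smooth in their $d$ parameters, $d^4$ improves to $d$, which is optimal. The additive term is not explicit and cannot be made uniform in $f$.

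## 1. Introduction

Let $f:\mathcal X\to\mathbb R$ be an unknown function, possibly non-convex and non-smooth. The task is to solve
$$f^*=\max_{x\in\mathcal X}f(x).$$
In round $t$ the learner picks $x_t$ and sees $y_t=f(x_t)+\eta_t$. The $\eta_t$ are independent, centered and $\sigma$-sub-Gaussian, and $\sigma>0$ is known. Performance is measured by the cumulative regret
$$R_T=\sum_{t=1}^T\big(f^*-f(x_t)\big).$$

For general Lipschitz objectives, the best exponent of $T$ tends to one as the dimension grows. Liu and Wang (2023) proposed to avoid this by assuming that $f=f_{w^*}$ lies in a model with $d_w$ parameters, such as a neural network. Their algorithm GO-UCB has regret $\tilde O(d_w^2\sqrt T/\mu)$, where $\mu$ is the local strong convexity constant of the squared loss at $w^*$. They asked whether $\mu$ can be confined to a term that does not grow with $T$.

For neural networks, the hypotheses of that theorem are a larger obstacle than the factor $1/\mu$. Smoothness in $w$ excludes ReLU units. The growth condition on the loss fails once a second parameter represents $f$, for example after permuting hidden units. So the underlying question remains:

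> *Can an arbitrary neural network be globally optimized with $\sqrt T$ regret and a leading constant polynomial in the dimension?*

We show that it can. Apart from Lipschitz continuity, the only property of networks that we use is that they are *tame*, in the sense of being subanalytic.

**GO-ST Algorithm.** Our algorithm, *Global Optimization by Sliding and Tracking*, covers the model by countably many small patches and tests which patch contains $f$. On that patch it runs two phases.

> The *GO-ST* framework:
> - Phase I (sliding): estimate the maximizer, up to errors that change the objective very little.
> - Phase II (tracking): correct the remaining error by sampling from shrinking ellipsoids.

**Contributions.**

1. For subanalytic models that are Lipschitz in the input, the leading regret term is $C\sigma d_x^4\sqrt T$. It does not involve the number of parameters, the Lipschitz constant, or the geometry of the maximizers.
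2. For subanalytic models that are Lipschitz in the parameter, it is $C\sigma d_w^4\sqrt T$. The objective may then be discontinuous, and $d_x$ is arbitrary.
3. Under the smoothness assumption of Liu and Wang, it is $C\sigma d_w\sqrt T$, and we give a matching lower bound. Thus $\mu$ leaves the leading term for subanalytic models, and $\mu=0$ is allowed.

**Technical novelties.**

1. An error in $w$ deforms $f_w$ in many ways, too many to estimate at a cost depending only on $d_x$. We show that the errors which are expensive to detect are tangent to curves along which the square root of the optimality gap barely moves. Sliding along such a curve reduces the problem to locating a *known shape* with an *unknown translation*.
2. We choose sampling ellipsoids by minimizing expected loss minus a multiple of log-volume. Stationarity makes a first-moment statistic nearly linear in the translation, with identity Jacobian, for any shape.
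3. The optimal ellipsoids may jump or rotate rapidly as they shrink. Tameness implies that, at small scales, the volume of their D-optimal mixture changes at a rate bounded by the dimension alone.

## 2. Related Work

The closest work is Liu and Wang (2023). Xu et al. (2024) obtain $\tilde O(kd\sqrt T)$ regret plus a burn-in term for sums of $k$ separated unit-norm ReLU neurons. Rajaraman et al. (2024) analyze the burn-in of ridge functions. Dong et al. (2021) prove exponential worst-case lower bounds for neural bandits and turn to local optima. Oliveira (2026) obtains sublinear regret for nonlinear models on finite domains. Tangent-kernel analyses (Zhou et al., 2020) need very wide networks. The eluder dimension (Russo and Van Roy, 2013) and the decision-estimation coefficient (Foster et al., 2021) give bounds uniform over a class, and such bounds cannot be of order $\sqrt T$ here (Remark 4.5).

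For Lipschitz functions on $[0,1]^d$, the exponent $(d+1)/(d+2)$ cannot be lowered, even with instance-dependent constants (Kleinberg et al., 2008). Zooming and tree-based methods do better when near-optimal sets are small (Kleinberg et al., 2008; Bubeck et al., 2011). Yet for the two-neuron network $-|x_1-x_2|$, the Euclidean zooming bound is still $T^{d/(d+1)}$. Bull (2015) attains $\tilde O(\sqrt T)$ for functions with finitely many suitably regular maxima, with a leading constant that depends on the function.

Bounds of the form $\mathrm{poly}(d)\sqrt T$, up to logarithms, are known for convex losses (Agarwal et al., 2011; Lattimore and György, 2023; Fokkema et al., 2024). See Rajaraman and Han (2026) for lower bounds. Our result gives the same form of leading term without convexity. It is a guarantee for each fixed objective, as in the universal rates of Bousquet et al. (2021).

Tameness is an established tool in local optimization (Davis et al., 2020; Davis and Jiang, 2022), where Verdier stratifications have also been used (Bianchi et al., 2024). We borrow several further ideas:

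- Phase I uses the designs of Elfving (1952) and Kiefer and Wolfowitz (1960). It prices information by regret, as in Graves and Lai (1997).
- Our one-step correction and our preference for the first patch that fits follow the estimators of Le Cam and Hodges (van der Vaart, 1998).
- Our ellipsoids are analogous to extremal positions of convex bodies (Giannopoulos and Milman, 2000) and to variational Gaussian approximations (Opper and Archambeau, 2009). Lee and Valiant (2016) use adaptive smoothing for star-convex functions.
- Our determinant argument is related to the elliptical potential of linear bandits (Abbasi-Yadkori et al., 2011).

## 3. Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|v\|_M^2=v^\top Mv$, and $\mathbb B$ for the closed unit ball. The constants $C,C_1,C_2,c_0$ are universal, and $C$ may change between lines. For a family $(f_w)$, let $\theta(w)$ be a chosen maximizer of $f_w$, and put
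$$V(w)=\max_x f_w(x),\qquad \ell_w(x)=V(w)-f_w(x),\qquad \phi_w(v)=\ell_w(\theta(w)+v).$$

*Subanalytic* always means globally subanalytic, that is, first-order definable from arithmetic, order, real constants, and analytic functions restricted to compact boxes. This is the structure $\mathbb R_{\rm an}$. *Definable* refers to $\mathbb R_{\rm an,exp}$, which also allows the unrestricted exponential. A statement holds at *generic* points of an open set in $\mathbb R^p$ if it holds outside a definable set of dimension less than $p$.

### 3.2 Assumptions

**Assumption 3.1 (Realizability).** The objective belongs to a known model $\{f_w:w\in\mathcal W\}$, with $\mathcal W\subset\mathbb R^{d_w}$ and $\mathcal X\subset\mathbb R^{d_x}$. Each $f_w$ attains its maximum, and $|f_w|\le F$ for some $F>0$.

**Assumption 3.2 (Tameness).** The sets $\mathcal W,\mathcal X$ and the map $(w,x)\mapsto f_w(x)$ are subanalytic.

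**Assumption 3.3 (Regularity).** At least one of the following holds, and $D$ is defined accordingly.

- **(a)** $\mathcal X$ is compact and convex, and each $f_w$ is Lipschitz. Put $D=d_x^4$.
- **(b)** $w\mapsto f_w(x)$ is Lipschitz, uniformly in $x$. Put $D=d_w^4$.
- **(c)** $w\mapsto f_w(x)$ is $C^2$ on a convex open set containing $\mathcal W$, with gradient and Hessian bounded uniformly in $w$ and $x$. Put $D=d_w$.

Consider any finite network built from sums, products, ReLU, max-pooling, sigmoid, tanh, GELU and softmax, with weights and inputs in bounded boxes. All intermediate values are bounded, so each analytic operation is used on a compact box. The network therefore satisfies Assumption 3.2 and both (a) and (b). Without ReLU and max-pooling it also satisfies (c).

In case (a) we extend $f_w$ to $\mathbb R^{d_x}$ by composing it with the projection onto $\mathcal X$. Querying a point then means querying its projection.

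## 4. Main Results

### 4.1 Algorithm

We describe case (a), with $d=d_x$. The other cases reduce to it. Section 5.1 supplies the patches, each with a constant $\Lambda>0$.

Let $Z\in\mathbb R^d$ have the Student density $\pi(z)\propto(9d+\|z\|^2)^{-5d}$. It has $9d$ degrees of freedom, so
$$\mathbb EZ=0,\qquad I\preceq\mathbb EZZ^\top\preceq\tfrac97I,\qquad \mathbb E\langle u,Z\rangle^4\le7\quad(\|u\|=1).$$
We use this law because its small shifts have bounded likelihood ratios.

Put $\psi_w(v)=\phi_w(v)+\Lambda\|v\|^2$. At temperature $\kappa>0$, define a *frame* and its moment map by
$$A_w(\kappa)\in\operatorname*{argmin}_{A\text{ invertible}}\Big\{\mathbb E\psi_w(AZ)-\kappa\log|\det A|\Big\},\tag{1}$$
$$G_{w,\kappa}(b)=\kappa^{-1}\,\mathbb E\big[\psi_w\big(A_w(\kappa)(Z+b)\big)Z\big].$$
For a patch constant $\bar\kappa$, let $M_w(\kappa)$ be the matrix of largest determinant in
$$\mathcal M_w(\kappa)=\operatorname{conv}\big\{(A_w(s)A_w(s)^\top)^{-1}:\kappa\le s\le\bar\kappa\big\}.$$
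Given an accuracy $\tau>0$, set
$$\kappa_j=C_1d^5\tau^2e^{j/(6d)},\qquad N_j=C_2\sigma^2d^5(1+j/d),$$
and let $j_{\max}$ be the last index with $\kappa_j\le\sqrt\tau$.

**Algorithm 1 (Local procedure).** The input is a small closed ball $J$ in a patch and a horizon $T$. Set $\tau^2=\sigma/(d^2\sqrt T)$, and stop whenever $T$ rounds have been used.

*Phase I (Sliding).* Run the fixed experiment of Lemma 5.5 to obtain $\hat w\in J$ and $\hat\theta\in\mathbb R^d$. Set $c=\hat\theta$.

*Phase II (Tracking).* For $j=j_{\max},\dots,0$:

1. Write $M=M_{\hat w}(\kappa_j)=\sum_i\xi_i(A_iA_i^\top)^{-1}$ as a convex combination of at most $d^2+1$ terms, where $A_i=A_{\hat w}(s_i)$ and $s_i\in[\kappa_j,\bar\kappa]$.
2. For each $i$, query $n_i=\lceil N_j\xi_i/s_i^2+1/\tau\rceil$ independent points $c+A_iZ_t$ and form
$$\hat G_i=\frac1{s_in_i}\sum_t\big(V(\hat w)-y_t\big)Z_t+\frac{\Lambda}{s_i}\mathbb E\big[\|c+A_iZ-\hat\theta\|^2Z\big].$$
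3. Update $c\leftarrow c-M^{-1}\sum_i\xi_iA_i^{-\top}\big(\hat G_i-G_{\hat w,s_i}(0)\big)$.

In the remaining rounds, query independent copies of $c+A_{\hat w}(\kappa_0)Z$.

The full algorithm GO-ST works in doubling epochs. In each epoch it selects a ball $J$ and runs the local procedure side by side with a replay of the previous epoch. It abandons the local procedure if that falls too far behind. Appendix C.5 specifies this outer loop.

### 4.2 Regret Bounds

**Theorem 4.1 (Cumulative regret of GO-ST).** Under Assumptions 3.1–3.3 there is an algorithm, depending only on the model and $\sigma$, with the following property. For every $f$ in the model there is $B_f<\infty$ such that
$$\mathbb E R_T\le C\sigma D\sqrt T+B_f\qquad\text{for all }T\ge1.$$
The same holds for a countable union of such models with a common $\mathcal X$ and a common bound $D$.

**Corollary 4.2 (No model needed).** For every $d$ and $\sigma$, one algorithm satisfies
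$$\limsup_{T\to\infty}\frac{\mathbb E R_T}{\sqrt T}\le C\sigma d^4$$
for every Lipschitz semialgebraic $f:[0,1]^d\to\mathbb R$, and for every network of Section 3.2 on $[0,1]^d$, whatever its architecture and weights.

**Proposition 4.3 (Lower bound).** Let $f_w(x)=-\|x-w\|^2$ on $\mathcal W=\mathcal X=[0,1]^d$, with $N(0,\sigma^2)$ noise. For every algorithm there is a $w$ with $\limsup_T\mathbb ER_T/\sqrt T\ge\sigma d/2$.

Thus $\sqrt T$ is the optimal order in all three cases, and case (c) is optimal in $d_w$ and $\sigma$ as well.

**Remark 4.4 (No logarithms).** Any bound $C_f\sqrt T$ is at most $\sqrt T\log T$ plus a constant, even if $C_f$ is exponential in the dimension. A claim about the leading constant is therefore meaningful only without logarithmic factors in $T$. Theorem 4.1 has none.

**Remark 4.5 (Dependence on $f$).** The tents $\max\{0,\epsilon-\|x-u\|_\infty\}$, with parameters $(\epsilon,u)$, form a single ReLU architecture. They are the usual hard instances for Lipschitz bandits, with minimax regret at least of order $T^{(d+1)/(d+2)}$ (cf. Bubeck et al., 2011). Hence $B_f$ cannot be bounded uniformly over a model.

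**Remark 4.6 (Scope).** Unlike the analysis of GO-UCB, ours gives no explicit burn-in. It is also a statement about queries only. We do not claim that the patches or frames can be computed efficiently.

## 5. Proof Overview

Call a class of functions on $\mathcal X$ **$a$-good** if it is compact in the supremum norm and some algorithm, given $T$, achieves
$$\mathbb P(R_T\le a\sqrt T)\ge0.9$$
for each $f$ in the class, all $T\ge T_0(f)$, and every permitted noise law. Call a class **$a$-solvable** if countably many $a$-good classes cover it. We prove solvability first and then convert it into an expected regret bound. All proofs are in Appendix C.

Sections 5.1–5.3 concern case (a). We also follow an optional extra condition, which will yield case (c).

**(Q)** For some $Q<\infty$, each $f_w$ has a maximizer $\theta$ with $\ell_w(x)\le Q\|x-\theta\|^2$ for all $x$.

### 5.1 Regular Patches

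Consider a family $(f_w)_{w\in U}$, where $U\subset\mathbb R^p$ is an open ball. Let $\Omega_w$ be the set of $x$ such that the family is jointly $C^1$ near $(w,x)$. The set of *sliding directions* is
$$\mathcal S(w)=\big\{e\in\mathbb R^p:\ |\langle\nabla_wf_w(x),e\rangle|\le\sqrt{\ell_w(x)}\ \text{ for all }x\in\Omega_w\big\}.$$
In these directions, every query gives little information relative to its regret. The set is closed, convex and symmetric. Let $P_w$ be the Euclidean projection onto it.

**Lemma 5.1 (Patches).** The model is a countable union of single functions and reparametrized subfamilies $(f_w)_{w\in U}$, called patches. Each patch has a constant $K$ for which the following hold for all $w,w'\in U$.

- **(P1)** The family is jointly Lipschitz, $\theta$ is $C^1$, and $|\phi_w(v)-\phi_{w'}(v)|\le K\|w-w'\|\|v\|$ for all $v$.
- **(P2)** $\Omega_w$ has null complement, $\mathcal S(w)\subset K\mathbb B$, and $(w,e)\mapsto P_w(e)$ is continuous.
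- **(P3)** There are fixed points $z_1,\dots,z_p$ with $\|w-w'\|^2\le K^2\sum_i(f_w(z_i)-f_{w'}(z_i))^2$.

Set $K_1=20Kp\sqrt{2F}$ and $\Lambda=K^2(K+K_1)^2$. There are also constants $K_2$ and $0<\kappa^\circ\le\bar\kappa\le10^{-4}\sigma^4/(dF^3)$ such that:

- **(P4)** On $(0,\bar\kappa]$ the map $A_w$ is continuous, $\mathbb E\psi_w(A_w(\kappa)Z)\le2d\kappa$, and $\|A_w(\kappa)^{-1}\|\le K_2/\kappa$.
- **(P5)** $M_w(e^{-1/(6d)}\kappa)\preceq4M_w(\kappa)$ for $\kappa\le\kappa^\circ$.

Under (Q), we can arrange that $\theta(w)$ is a maximizer as in (Q) and that $\Lambda\ge Q$.

The patch constants may be enormous. The numbers $2d$ in (P4) and $6d$ in (P5) do not depend on them.

### 5.2 Sliding Guarantee

The first lemma is the source of (P1). It says that a generic change of parameter deforms the function very little near a marked point.

**Lemma 5.2 (Stability of shapes).** Let $h:U\times r\mathbb B\to\mathbb R$ be definable and uniformly Lipschitz in its second argument, with $h(w,0)=0$. For generic $w_0$ there is $K$ such that
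$$|h(w,v)-h(w',v)|\le K\|w-w'\|\|v\|$$
for all $w,w'$ near $w_0$ and $v$ near $0$. If $h$ is subanalytic, the exceptional set can be taken subanalytic.

**Lemma 5.3 (Sliding).** Suppose the family is jointly Lipschitz and every $\Omega_w$ has null complement. Let $\gamma:[0,\tau]\to U$ be $C^1$ with $\dot\gamma(t)\in\mathcal S(\gamma(t))$. Then $V\circ\gamma$ is constant and
$$\big\|\sqrt{\ell_{\gamma(\tau)}}-\sqrt{\ell_{\gamma(0)}}\big\|_\infty\le\tau/2.$$

**Remark 5.4.** Locating $\theta(w)$ to accuracy $\tau/\sqrt\Lambda$ could cost regret proportional to $\Lambda/\tau^2$. Lemma 5.3 lets us locate instead the maximizer of some parameter $w'$ reached by sliding. The learner never needs to know $w'$.

**Lemma 5.5 (Phase I).** Every point of a patch is the center of a closed ball $J\subset U$ with the following property. For small $\tau$ there is a non-adaptive experiment that returns $\hat w\in J$ and $\hat\theta$. For every true $w\in J$, its regret is at most $C\sigma^2d^2/\tau^2$. With probability at least $0.98$, we have $\|\hat w-w\|\le K_1\tau$, and there is a point $\theta'$ with $\|\hat\theta-\theta'\|\le3\tau/\sqrt\Lambda$ such that
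$$\sup_v\Big|\sqrt{\tilde\ell(\theta'+v)}-\sqrt{\psi_{\hat w}(v)}\Big|\le4\tau,\qquad\text{where }\ \tilde\ell(x)=\ell_w(x)+\Lambda\|x-\hat\theta\|^2.\tag{2}$$
Under (Q), the same event gives $\ell_w(\hat\theta)\le16\tau^2$.

### 5.3 Tracking Guarantee

By (2), the true gap plus a known penalty is nearly a translate of the known function $\psi_{\hat w}$. The frames let us measure the translation.

**Lemma 5.6 (Linear regime).** If $\kappa\le\bar\kappa$ and $\|b\|\le c_0d^{-3/2}$, then
$$\mathbb E\psi_w\big(A_w(\kappa)(Z+b)\big)\le4d\kappa,\qquad \|G_{w,\kappa}(b)-G_{w,\kappa}(0)-b\|\le\|b\|/8.$$

**Lemma 5.7 (Phase II).** Condition on any outcome of Phase I in the event of Lemma 5.5. For small $\tau$, with probability at least $0.98$, the regret after Phase I is at most $C(\sigma^2d^2/\tau^2+d^6\tau^2T)$.

### 5.4 Regret Analysis

**Lemma 5.8 (Solvability).** Under Assumptions 3.1–3.3, the model is $C\sigma D$-solvable.

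**Lemma 5.9 (Aggregation).** An $a$-solvable class admits an algorithm that does not know the horizon and satisfies $\limsup_T\mathbb ER_T/\sqrt T\le C(a+\sigma)$ for every member.

Theorem 4.1 follows from these two lemmas after enlarging $C$, because countable unions of $a$-solvable classes are $a$-solvable.

## 6. Conclusion

For tame Lipschitz objectives, non-convexity, non-smoothness and network size affect the regret bound only through an additive constant. The leading term is $\sigma\sqrt T$ times a fixed polynomial in the dimension. Two problems remain. The optimal power of the dimension in cases (a) and (b) lies between one and four. It would also be useful to bound $B_f$ explicitly for natural distributions of networks.

## References

- Abbasi-Yadkori, Y., Pál, D., Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Agarwal, A., Foster, D. P., Hsu, D., Kakade, S., Rakhlin, A. (2011). Stochastic convex optimization with bandit feedback. arXiv:1107.1744.
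- Bianchi, P., Hachem, W., Schechtman, S. (2024). Stochastic subgradient descent escapes active strict saddles on weakly convex functions. *Math. Oper. Res.*
- Bousquet, O., Hanneke, S., Moran, S., van Handel, R., Yehudayoff, A. (2021). A theory of universal learning. *STOC*.
- Bubeck, S., Munos, R., Stoltz, G., Szepesvári, C. (2011). X-armed bandits. *JMLR* 12.
- Bull, A. D. (2015). Adaptive-treed bandits. *Bernoulli* 21.
- Cluckers, R., Miller, D. J. (2011). Stability under integration of sums of products of real globally subanalytic functions and their logarithms. *Duke Math. J.* 156.
- Comte, G., Lion, J.-M., Rolin, J.-P. (2000). Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.* 44.
- Davis, D., Drusvyatskiy, D., Kakade, S., Lee, J. D. (2020). Stochastic subgradient method converges on tame functions. *Found. Comput. Math.* 20.
- Davis, D., Jiang, L. (2022). A nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. arXiv:2205.00064.
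- Dong, K., Yang, J., Ma, T. (2021). Provable model-based nonlinear bandit and reinforcement learning. arXiv:2102.04168.
- Elfving, G. (1952). Optimum allocation in linear regression theory. *Ann. Math. Statist.* 23.
- Fokkema, H., van der Hoeven, D., Lattimore, T., Mayo, J. (2024). Online Newton method for bandit convex optimisation. arXiv:2406.06506.
- Foster, D. J., Kakade, S., Qian, J., Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Giannopoulos, A., Milman, V. (2000). Extremal problems and isotropic positions of convex bodies. *Israel J. Math.* 117.
- Gill, R., Levit, B. (1995). Applications of the van Trees inequality. *Bernoulli* 1.
- Graves, T., Lai, T. L. (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.* 35.
- Kiefer, J., Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.* 12.
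- Kleinberg, R., Slivkins, A., Upfal, E. (2008). Multi-armed bandits in metric spaces. *STOC*.
- Lattimore, T., György, A. (2023). A second-order method for stochastic bandit convex optimisation. arXiv:2302.05371.
- Lee, J. C. H., Valiant, P. (2016). Optimizing star-convex functions. *FOCS*.
- Liu, C., Wang, Y.-X. (2023). Global optimization with parametric function approximation. *ICML*.
- Loi, T. L. (1998). Verdier and strict Thom stratifications in o-minimal structures. *Illinois J. Math.* 42.
- Oliveira, R. (2026). Kernel-based guarantees for nonlinear parametric models in Bayesian optimization. arXiv:2605.13160.
- Opper, M., Archambeau, C. (2009). The variational Gaussian approximation revisited. *Neural Comput.* 21.
- Rajaraman, N., Han, Y. (2026). The price of hidden curvature. arXiv:2607.18652.
- Rajaraman, N., Han, Y., Jiao, J., Ramchandran, K. (2024). Statistical complexity and optimal algorithms for nonlinear ridge bandits. *Ann. Statist.* 52.
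- Russo, D., Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
- van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.
- van den Dries, L., Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Math. J.* 84.
- van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge University Press.
- Xu, K., Bastani, H., Goel, S., Bastani, O. (2024). Stochastic bandits with ReLU neural networks. *ICML*.
- Zhou, D., Li, L., Gu, Q. (2020). Neural contextual bandits with UCB-based exploration. *ICML*.

## Appendix A. Notation Table

| Symbol | Description |
|---|---|
| $d,\ p$ | dimensions of the search space and of a patch |
| $V,\ \theta,\ \ell_w$ | optimal value, chosen maximizer, optimality gap |
| $\phi_w,\ \psi_w$ | gap centered at $\theta(w)$, and its penalized version |
| $\mathcal S(w),\ P_w$ | sliding directions and the projection onto them |
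| $A_w,\ G_{w,\kappa},\ M_w$ | frame, moment map, D-optimal mixture |
| $K,K_1,K_2,\Lambda,\bar\kappa,\kappa^\circ$ | patch constants |
| $\tau,\ \kappa$ | accuracy and temperature |

In Appendices C.3 and C.4, the constants in $O(\cdot)$ and the meaning of "small $\tau$" may depend on the patch, $J$, $d$ and $\sigma$. They never depend on $w$, $\hat w$, $j$ or $T$.

## Appendix B. Auxiliary Technical Lemmas

**Lemma B.1 (O-minimality; van den Dries, 1998, Chapters 3, 4, 6, 7; van den Dries and Miller, 1996).** The following hold for definable objects, and likewise for subanalytic ones.

1. A definable set is a finite union of cells. Each cell is a point, or the image of an open subset of some $\mathbb R^p$ under a definable $C^2$ diffeomorphism.
2. A definable subset of $\mathbb R^n$ with empty interior is null, and its closure has dimension less than $n$. If $n=1$, it is finite. If $n=p+d$, its fibers over generic points of $\mathbb R^p$ are null.
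3. A definable map on an open set is $C^2$ near generic points. A definable real function on $(0,\epsilon)$ has a limit in $[-\infty,\infty]$ at $0$.
4. A definable family of nonempty sets has a definable selection. A definable equivalence relation has a definable set of representatives.
5. If $h(w,v)$ is definable, locally bounded, and continuous in $v$, then the range of $w$ splits into finitely many definable sets over each of which $h$ is jointly continuous.

**Lemma B.2 (Verdier stratification; Loi, 1998).** Given finitely many sets definable in an o-minimal structure, there is a compatible finite stratification into $C^1$ manifolds, definable in that structure, with the following property. If $y_0$ lies in a stratum $Y$ and in the closure of another stratum $X$, then for some $K$,
$$\operatorname{dist}(e,T_xX)\le K\|x-y\|$$
for all $x\in X$ and $y\in Y$ near $y_0$ and all unit vectors $e\in T_yY$.

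**Lemma B.3 (Integration; Comte et al., 2000; Cluckers and Miller, 2011, Theorem 1.3).** If $h(u,z)$ is subanalytic and integrable in $z$ for every $u$, then $\int h(u,z)\,dz$ is a polynomial in subanalytic functions of $u$ and logarithms of positive such functions. In particular it is definable.

**Lemma B.4 (D-optimality; Kiefer and Wolfowitz, 1960).** Let $M\succ0$ maximize the determinant over a convex set $\mathcal M$ of positive semidefinite $d\times d$ matrices. Then $\operatorname{tr}(M^{-1}P)\le d$, and hence $P\preceq dM$, for all $P\in\mathcal M$.

**Lemma B.5 (Van Trees inequality; Gill and Levit, 1995).** In a regular statistical model on $\mathbb R^d$ with Fisher information $I(w)$, let $w$ have a smooth compactly supported prior whose Fisher information has trace $I_0<\infty$. Every estimator satisfies $\mathbb E\|\hat w-w\|^2\ge d^2/(I_0+\mathbb E\operatorname{tr}I(w))$.

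We also use the following consequence of Lemma B.1(3). For definable $g$,
$$g(\kappa)\le a\log(1/\kappa)+O(1)\ \text{ as }\kappa\downarrow0\quad\Longrightarrow\quad\lim_{\kappa\downarrow0}\big(-\kappa g'(\kappa)\big)\le a.\tag{3}$$
Indeed the limit exists, and if it exceeded $a$, integration would contradict the hypothesis.

## Appendix C. Missing Proofs

### C.1 Stability and Sliding

**Proof of Lemma 5.2.** Let $L$ be the Lipschitz constant in $v\in\mathbb R^k$. By Lemma B.1(5), we may assume that $h$ is jointly continuous. Let $\Gamma$ be the graph of $h$ over the open dense set where $h$ is $C^1$ and $0<\|v\|<r$. Apply Lemma B.2 to $\Gamma$ and $U\times\{0\}\times\{0\}$. For generic $w_0$, the point $(w_0,0,0)$ lies in a stratum that is open in the second set.

A stratum of dimension $p+k$ inside $\Gamma$ has normal vector $(\nabla_wh,\nabla_vh,-1)$. Take $x=(w,v,h(w,v))$ and $y=(w,0,0)$ in Lemma B.2. There are finitely many strata, so near $(w_0,0)$, outside a definable null set,
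$$\frac{\|\nabla_wh\|}{\sqrt{1+L^2+\|\nabla_wh\|^2}}\le K'(1+L)\|v\|.$$
For small $v$ this gives $\|\nabla_wh\|\le K\|v\|$.

For almost every $(w,w',v)$, the segment from $(w,v)$ to $(w',v)$ meets the exceptional set in a null, hence finite, set. Integrating along it proves the claim for these triples. Continuity extends it to all triples. ∎

**Proof of Lemma 5.3.** By Fubini's theorem, almost every $x$ belongs to $\Omega_{\gamma(u)}$ for almost every $u$. For these $x$,
$$|f_{\gamma(t)}(x)-f_{\gamma(s)}(x)|\le\Big|\int_s^t\sqrt{\ell_{\gamma(u)}(x)}\,du\Big|.$$
By continuity this holds for every $x$.

Take $x=\theta(\gamma(s))$. Then $\ell_{\gamma(u)}(x)=O(|u-s|)$, so $V(\gamma(t))\ge V(\gamma(s))-O(|t-s|^{3/2})$. Exchanging $s$ and $t$ shows that $V\circ\gamma$ has zero derivative.

Consequently, for each $x$, the Lipschitz function $g(t)=\ell_{\gamma(t)}(x)$ satisfies $|g'|\le\sqrt g$ almost everywhere. So $\sqrt{g+\epsilon}$ is $\tfrac12$-Lipschitz for every $\epsilon>0$. Let $\epsilon\to0$. ∎

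### C.2 Regular Patches

**Proof of Lemma 5.1.** Splitting $\mathcal W$ into countably many subanalytic sets, we may assume that all $f_w$ are $L$-Lipschitz. By Lemma B.3, the map $(w,c,A)\mapsto\mathbb Ef_w(c+AZ)$ is definable. This remains true after any definable restriction or reparametrization. We prove the lemma for all families obtained in that way, by induction on the dimension $p$ of the parameter set. For $p=0$ the family is finite.

By Lemma B.1(4), we may keep one parameter for each function, so that $w\mapsto f_w$ is injective. Passing to cells, we may take the parameter set $U$ open in $\mathbb R^p$. Choose $\theta$ definably, as in (Q) if that condition holds.

We will *localize* finitely many times, in the following sense. If a property holds on a ball around each generic point, we may assume that $U$ is such a ball. This is legitimate because countably many balls cover the generic points, and the induction hypothesis covers the rest.

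**Step 1: (P1).** Let $\mathcal X\subset R\mathbb B$, and define
$$h(w,(s,y))=\Big(s-\frac{\|y\|}{2R}\Big)_+f_w(y/s),$$
with value zero where the first factor vanishes. Where that factor is positive, it is at most $s$, and $\|y/s\|\le2R$. Hence $h$ is Lipschitz in $(s,y)$, uniformly in $w$.

Apply Lemma 5.2 at $(s,sx)$, with $s>0$ small and $x\in\mathcal X$. The first factor is then at least $s/2$. After localizing, $f_w(x)$ is therefore Lipschitz in $w$ uniformly in $x$, and so it is jointly Lipschitz.

Localize so that $\theta$ is $C^1$ and Lipschitz. Lemma 5.2 applied to $\phi$ gives the inequality in (P1) for $\|v\|\le r_0$, with some $r_0>0$. For larger $v$ it follows from $|\phi_w(v)-\phi_{w'}(v)|=O(\|w-w'\|)$.

**Step 2: (P2) and (P3).** By Lemma B.1(2,3), we can localize so that every $\Omega_w$ has null complement.

Suppose that $\mathcal S(w)$ were unbounded for all $w$ in an open set. Being closed, convex and symmetric, it would contain a line through the origin. Choose definably a unit vector $e(w)$ spanning such a line. On a smaller open set $e$ is continuous, and Peano's theorem gives a nonconstant solution of $\dot\gamma=e(\gamma)$. Lemma 5.3 applies to $t\mapsto\gamma(mt)$ for every $m>0$. Letting $m\to\infty$ shows that $f_{\gamma(t)}$ does not depend on $t$, which contradicts injectivity.

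Thus $\sup\{\|e\|:e\in\mathcal S(w)\}$ is generically finite, and after localizing it is bounded. The map $P_w(e)$ is definable, continuous in $e$, and has norm at most $\|e\|$. Lemma B.1(5) makes it jointly continuous after localizing.

Since $\mathcal S(w)$ is bounded, the gradients $\nabla_wf_w(x)$, $x\in\Omega_w$, span $\mathbb R^p$. Choose $p$ independent ones. The inverse function theorem gives (P3) on a smaller ball.

Now fix $K\ge1$ large enough for (P1)–(P3), with $K\ge Q$ under (Q). This fixes $\Lambda$, and later localizations do not change it.

**Step 3: (P4).** Fix $w$ and omit it from the notation. We have
$$\Lambda\|v\|^2\le\psi(v)\le L\|v\|+\Lambda\|v\|^2,\qquad\|\nabla\psi(v)\|\le L+2\Lambda\|v\|\quad\text{a.e.}$$
The objective in (1) tends to infinity as $A$ becomes large or singular, so a minimizer exists. Choose it definably in $(w,\kappa)$. Put
$$E(\kappa)=\mathbb E\psi(A(\kappa)Z),\qquad g(\kappa)=\log|\det A(\kappa)|.$$
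Then $g\le\|A\|_F^2\le E/\Lambda$. Comparison with the matrix $\kappa I$ gives $E-\kappa g\le O(\kappa\log(1/\kappa))$. Hence $E(\kappa)\to0$ and $A(\kappa)\to0$.

Differentiate (1) along $A(I+tH)$ for arbitrary $H$. Dominated convergence applies, and gives
$$\mathbb E\big[Z\,\nabla\psi(AZ)^\top\big]A=\kappa I.\tag{4}$$
So $\|A^{-1}\|\le K_2/\kappa$ whenever $\|A\|\le1$, where $K_2=L\,\mathbb E\|Z\|+2\Lambda\,\mathbb E\|Z\|^2$. It follows that $-g(\kappa)\le d\log(K_2/\kappa)$ for small $\kappa$. By (3), $\kappa g'(\kappa)\le2d$ for small $\kappa$.

On some interval $(0,\epsilon)$ the functions $A,E,g$ are $C^1$. The function $s\mapsto E(s)-\kappa g(s)$ is minimized at $s=\kappa$, so $E'(\kappa)=\kappa g'(\kappa)\le2d$. Integrating from zero gives $E(\kappa)\le2d\kappa$.

Thus (P4) holds below a positive threshold depending on $w$. Choose this threshold definably. It is continuous near generic points, so after localizing one $\bar\kappa$ serves all $w$. We may take $\bar\kappa$ as small as the statement requires.

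**Step 4: (P5).** The set $\mathcal M(\kappa)$ is compact, and it is definable in $(w,\kappa)$ by Carathéodory's theorem. Its determinant maximizer is unique, hence definable. By (P4), $\log\det M(\kappa)\le2d\log(K_2/\kappa)$. By (3), $-\kappa\frac{d}{d\kappa}\log\det M(\kappa)\le3d$ for small $\kappa$.

Write $M=M(\kappa)$ and $M'=M(e^{-1/(6d)}\kappa)$, and let $t_1,\dots,t_d>0$ be the eigenvalues of $M'^{-1}M$. The last bound gives $-\sum_i\log t_i\le\frac12$. Since $M\in\mathcal M(e^{-1/(6d)}\kappa)$, Lemma B.4 gives $\sum_it_i\le d$. Therefore
$$\sum_i(t_i-1-\log t_i)\le\tfrac12.$$
Every term is nonnegative, and a term with $t_i\le\frac14$ would exceed $0.63$. Hence $M'\preceq4M$. A last localization makes the threshold $\kappa^\circ$ uniform in $w$. ∎

### C.3 Sliding Guarantee

**Proof of Lemma 5.5.** Fix the center $w_0$. Write $\delta=\Lambda^{-1/2}$, and let $\Theta(w)$ be the Jacobian of $\theta$.

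**Step 1: Design.** The set
$$\mathcal C=\Theta(w_0)\mathcal S(w_0)+\delta\mathbb B\subset\mathbb R^d$$
is a symmetric convex body. Let $\|\cdot\|_{\mathcal C}$ be its gauge and $\mathcal C^\circ$ its polar. Apply Lemma B.4 to the convex hull of $\{aa^\top:a\in\mathcal C^\circ\}$. This gives finitely many $a_i\in\mathcal C^\circ$ and probabilities $\xi_i>0$ such that $\Sigma=\sum_i\xi_ia_ia_i^\top$ satisfies $a^\top\Sigma^{-1}a\le d$ on $\mathcal C^\circ$. Hence $\|y\|_{\mathcal C}^2\le d\|y\|_\Sigma^2$ for all $y$.

Let $\mathcal E$ be the convex hull of the vectors $\nabla_wf_{w_0}(x)/s$, over $x\in\Omega_{w_0}$ and real $s$ with $s^2>\ell_{w_0}(x)$. It is symmetric, and its polar is $\mathcal S(w_0)$. That polar is bounded, so $0$ is interior to $\mathcal E$. The bipolar theorem gives $\mathcal S(w_0)^\circ=\overline{\mathcal E}\subset2\mathcal E$.

Since $\Theta(w_0)^\top a_i\in\mathcal S(w_0)^\circ$, there are finite representations
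$$\Theta(w_0)^\top a_i=2\sum_kq_{ik}\frac{\nabla_wf_{w_0}(x_{ik})}{s_{ik}},\qquad q_{ik}>0,\quad\sum_kq_{ik}=1,\quad s_{ik}^2>\ell_{w_0}(x_{ik}).$$
Put
$$h_{ik}=\frac{2\xi_iq_{ik}}{s_{ik}}\Sigma^{-1}a_i,\qquad \mathcal R(u)=\theta(u)-\sum_{i,k}h_{ik}f_u(x_{ik}).$$
The map $\mathcal R$ is $C^1$ near $w_0$. Its Jacobian at $w_0$ is $\Theta(w_0)-\Sigma^{-1}\Sigma\,\Theta(w_0)=0$.

Choose $J$ so small that the concentric ball $2J$ of twice the radius lies in $U$, and on $2J$:

1. $\ell_u(x_{ik})\le s_{ik}^2$ for all $i,k$;
2. $\mathcal R$ is $(\delta/K_1)$-Lipschitz;
3. $\|\Theta(u)P_u(e)-\Theta(w_0)e\|\le\delta$ for all $e\in\mathcal S(w_0)$.

The third condition can be met by (P2), because $\mathcal S(w_0)$ is compact and $P_{w_0}$ is the identity on it.

**Step 2: Pilot estimate.** Query each $z_i$ from (P3) $\lceil\sigma^2/(2Fp\tau^2)\rceil$ times. The regret is at most $\sigma^2/\tau^2+O(1)$. The vector of sample means has mean squared error at most $2Fp^2\tau^2$. With probability at least $0.99$, its error is at most $10p\sqrt{2F}\,\tau$. Let $\hat w$ be a least squares fit over $J$. On that event, (P3) gives $\|\hat w-w\|\le K_1\tau$.

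**Step 3: One-step correction.** Let $N=400\sigma^2d^2/\tau^2$. Query $x_{ik}$ exactly $\lceil N\xi_iq_{ik}/s_{ik}^2\rceil$ times, and let $\bar y_{ik}$ be the sample mean. By condition 1, the regret is at most $N+O(1)$. Define
$$\hat\theta=\theta(\hat w)+\sum_{i,k}h_{ik}\big(\bar y_{ik}-f_{\hat w}(x_{ik})\big).$$
Then $\hat\theta-\theta(w)=\nu+\mathcal R(\hat w)-\mathcal R(w)$, where $\nu=\sum_{i,k}h_{ik}(\bar y_{ik}-f_w(x_{ik}))$. By independence,
$$\mathbb E\|\nu\|_{\mathcal C}^2\le d\cdot\frac{4\sigma^2}{N}\sum_{i,k}\xi_iq_{ik}\,a_i^\top\Sigma^{-1}a_i=\frac{4\sigma^2d^2}{N}=\frac{\tau^2}{100}.$$
So $\nu\in\tau\mathcal C$ with probability at least $0.99$. On this event and that of Step 2, condition 2 gives an $e\in\mathcal S(w_0)$ with
$$\|\hat\theta-\theta(w)-\tau\Theta(w_0)e\|\le2\delta\tau.$$

**Step 4: Sliding.** Solve $\dot\gamma=P_\gamma(e)$ with $\gamma(0)=w$, using Peano's theorem. The speed is at most $K$, so for small $\tau$ a solution exists on $[0,\tau]$ and stays in $2J$. Put $w'=\gamma(\tau)$ and $\theta'=\theta(w')$. Condition 3 gives $\|\theta'-\theta(w)-\tau\Theta(w_0)e\|\le\delta\tau$. Therefore $\|\hat\theta-\theta'\|\le3\delta\tau$.

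The numbers $\sqrt{\tilde\ell(\theta'+v)}$ and $\sqrt{\psi_{w'}(v)}$ are the norms of the vectors
$$\Big(\sqrt{\ell_w(\theta'+v)},\ \sqrt\Lambda\,(v+\theta'-\hat\theta)\Big)\quad\text{and}\quad\Big(\sqrt{\ell_{w'}(\theta'+v)},\ \sqrt\Lambda\,v\Big).$$
By Lemma 5.3 they differ by at most $\tau/2+3\tau$. Also $\|w'-\hat w\|\le(K+K_1)\tau$, so (P1) gives, for $v\ne0$,
$$\Big|\sqrt{\psi_{w'}(v)}-\sqrt{\psi_{\hat w}(v)}\Big|\le\frac{K(K+K_1)\tau\|v\|}{2\sqrt\Lambda\,\|v\|}=\frac\tau2.$$
Both terms vanish at $v=0$. This proves (2).

Under (Q), $\sqrt{\ell_w(\hat\theta)}\le\tau/2+\sqrt Q\,\|\hat\theta-\theta'\|\le4\tau$. ∎

### C.4 Tracking Guarantee

**Proof of Lemma 5.6.** Write $A,G,\psi$ for the objects at $(w,\kappa)$. We have $\nabla\log\pi(z)=-\omega(z)z$, where $\omega(z)=10d/(9d+\|z\|^2)\le2$. Both $\log\pi$ and $\log(\omega\pi)$ are $2\sqrt d$-Lipschitz. For a unit vector $u$, put
$$E_b=\int\psi(Az)\,\pi(z-b)\,dz,\qquad H_b=\int\psi(Az)\,\langle u,z-b\rangle^2\,(\omega\pi)(z-b)\,dz.$$
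Differentiate the kernel in $\kappa G(b)=\int\psi(Az)(z-b)\pi(z-b)\,dz$. The Jacobian $G'(b)$ is symmetric, and
$$\kappa\,u^\top G'(b)u=H_b-E_b.$$
Equation (4) says that $G'(0)=I$. With (P4), this gives $E_0\le2d\kappa$ and $H_0=E_0+\kappa\le3d\kappa$.

Suppose $\sqrt d\|b\|\le1$. Replacing $\pi(z-b)$ by $\pi(z)$ changes $E_b$ by a factor within $e^{\pm2\sqrt d\|b\|}$. The same holds for $H_b$ when $(\omega\pi)(z-b)$ is replaced by $(\omega\pi)(z)$. After that replacement, Minkowski's inequality shows that the square root of the second integral is within $\|b\|\sqrt{2E_0}$ of $\sqrt{H_0}$. Consequently
$$|E_b-E_0|+|H_b-H_0|\le Cd^{3/2}\kappa\|b\|.$$
For a small universal $c_0$ and $\|b\|\le c_0d^{-3/2}$, we obtain $E_b\le4d\kappa$ and $\|G'(b)-I\|\le\frac18$. Integrate from $0$ to $b$. ∎

**Proof of Lemma 5.7.** Stopping at the horizon only lowers the regret, so we analyze all stages as if they were completed. Put $\psi=\psi_{\hat w}$ and $\varrho=c_0d^{-2}$. We show that, with probability at least $0.99$, every stage $j$ begins with
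$$\|c-\theta'\|_{M_{\hat w}(\kappa_j)}\le\varrho\tag{5}$$
and ends with the same norm at most $\varrho/2$. By (P5), the second bound implies (5) for the next stage. Initially $\|c-\theta'\|=O(\tau)$ and $\kappa_{j_{\max}}\ge\sqrt\tau/2$. By (P4), the left side of (5) is then $O(\sqrt\tau)$, so (5) holds for small $\tau$.

Fix a stage and condition on a past satisfying (5). Write $b=c-\theta'$, $b_i=A_i^{-1}b$ and $G_i=G_{\hat w,s_i}$. Then $\sum_i\xi_i\|b_i\|^2=\|b\|_M^2\le\varrho^2$. Lemma B.4 gives $\|b_i\|\le\sqrt d\,\varrho=c_0d^{-3/2}$, so Lemma 5.6 applies to every frame. Together with (2), it gives, for $C_1\ge32$,
$$\mathbb E\,\ell_w(c+A_iZ)\le2\,\mathbb E\psi(A_i(Z+b_i))+32\tau^2\le9ds_i.\tag{6}$$

The error after the update is
$$b^+=M^{-1}\sum_i\xi_iA_i^{-\top}\big(b_i+G_i(0)-\hat G_i\big).$$
For arbitrary vectors $u_i$, the Cauchy–Schwarz inequality gives
$$\Big\|M^{-1}\sum_i\xi_iA_i^{-\top}u_i\Big\|_M^2\le\sum_i\xi_i\|u_i\|^2.\tag{7}$$
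We split $b^+$ into three parts.

**Step 1: Nonlinearity.** By Lemma 5.6 and (7), the terms $b_i+G_i(0)-G_i(b_i)$ contribute at most $\varrho/8$.

**Step 2: Model error.** Since $\mathbb EZ=0$, we have $\mathbb E\hat G_i=s_i^{-1}\mathbb E[\tilde\ell(c+A_iZ)Z]$. By (2),
$$|\tilde\ell(\theta'+v)-\psi(v)|\le8\tau\sqrt{\psi(v)}+16\tau^2.$$
Apply the Cauchy–Schwarz inequality in each direction, and use Lemma 5.6 and $s_i\ge\kappa_0\ge\tau^2$. This gives
$$\|\mathbb E\hat G_i-G_i(b_i)\|\le\frac{\sqrt{9/7}}{s_i}\Big(16\tau\sqrt{ds_i}+16\tau^2\Big)\le37\tau\sqrt{\frac d{\kappa_0}}=\frac{37}{\sqrt{C_1}\,d^2}.$$
For large universal $C_1$, these terms contribute at most $\varrho/8$, again by (7).

**Step 3: Noise.** Let $X=(V(\hat w)-y)Z$ for one query $x=c+A_iZ$. Then $X=(\ell_w(x)+V(\hat w)-V(w)-\eta)Z$, and $V(\hat w)-V(w)=O(\tau)$. For unit $u$, (6) and the bound on $\bar\kappa$ give
$$\mathbb E\big[\ell_w(x)^2\langle u,Z\rangle^2\big]\le\sqrt{7\,(2F)^3\cdot9d\bar\kappa}\le\sigma^2/4.$$
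Hence $\mathbb EXX^\top\preceq(\frac97\sigma^2+\frac12\sigma^2+O(\tau^2))I\preceq2\sigma^2I$. Also $\mathbb E\|X\|^4=O(1)$.

The remaining part of $b^+$ has $M$-norm $\|\zeta\|$, where
$$\zeta=M^{-1/2}\sum_i\xi_iA_i^{-\top}(\hat G_i-\mathbb E\hat G_i)=\sum_tY_t.$$
The $Y_t$ are independent and centered, one for each query. Since $n_i\ge N_j\xi_i/s_i^2$, we have $\operatorname{Cov}\zeta\preceq v_jI$ with $v_j=2\sigma^2/N_j$.

Next, $\xi_i\|M^{-1/2}A_i^{-\top}\|^2\le1$. So a query from frame $i$ has $\|Y_t\|^2\le\|X_t-\mathbb EX_t\|^2/(n_iN_j)$. Since $n_i\ge1/\tau$, it follows that $\sum_t\mathbb E\|Y_t\|^4=O(\tau v_j^2)$. Expanding the square gives, for small $\tau$,
$$\mathbb E\|\zeta\|^2\le dv_j,\qquad\operatorname{Var}\|\zeta\|^2\le\sum_t\mathbb E\|Y_t\|^4+2\operatorname{tr}\big((\operatorname{Cov}\zeta)^2\big)\le3dv_j^2.$$
Now $dv_j=2\varrho^2/(C_2c_0^2(1+j/d))$. For large universal $C_2$, this is at most $\varrho^2/32$, and Chebyshev's inequality gives
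$$\mathbb P\big(\|\zeta\|>\varrho/4\big)\le\frac1{200\,d\,(1+j/d)^2}.$$
These probabilities sum over $j\ge0$ to at most $0.01$. Outside these events, $\|b^+\|_M\le\varrho/2$ in every stage.

**Step 4: Regret.** By (6), a stage that starts from (5) has expected regret at most
$$9d\sum_in_is_i\le\frac{9dN_j}{\kappa_j}+O(1/\tau).$$
There are $O(\log(1/\tau))$ stages, and $\sum_{j\ge0}(1+j/d)e^{-j/(6d)}\le Cd$. So these bounds sum to at most $C\sigma^2d^2/\tau^2$ for small $\tau$.

If all stages succeed, the proof of (6) also applies to the final center and the frame $A_{\hat w}(\kappa_0)$. Each remaining round then has expected regret at most $9d\kappa_0=Cd^6\tau^2$.

Apply Markov's inequality, at level $0.01$, to the total regret of those stages and final rounds that no failed stage precedes. Together with Step 3, this proves the lemma. ∎

### C.5 Regret Analysis

**Proof of Lemma 5.8.**

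*Case (a).* Single functions are good. By Lemma 5.1, the rest of the model is covered by countably many classes $\{f_w:w\in J\}$ with $J$ as in Lemma 5.5. These are compact by (P1). By Lemmas 5.5 and 5.7, for large $T$ and with probability at least $0.96$, Algorithm 1 has regret at most
$$C\big(\sigma^2d^2/\tau^2+d^6\tau^2T\big)=2C\sigma d^4\sqrt T.$$

Under (Q), use $\tau^2=\sigma d/\sqrt T$ instead, and query $\hat\theta$ in every round after Phase I. With probability at least $0.98$, the regret is at most $C\sigma^2d^2/\tau^2+16\tau^2T$. So a model of type (a) satisfying (Q) is $C\sigma d$-solvable.

*Case (b).* Use induction on $\dim\mathcal W$ and localize as in Appendix C.2, this time within $\mathbb R_{\rm an}$. After parametrizing a $C^2$ cell and localizing, the parameter ranges over a ball in $\mathbb R^p$, with $1\le p\le d_w$, and (b) still holds.

Choose a subanalytic maximizer $x(u)$ of $f_u$, and put $h(u,v)=\ell_{u+v}(x(u))$. This function is uniformly Lipschitz in $v$ and vanishes at $v=0$. By Lemma 5.2 it is jointly Lipschitz near $(u_0,0)$ for generic $u_0$. On a small closed ball $J'$ around $u_0$, define
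$$g_w(u)=f_w(x(u))=V(w)-h(u,w-u),\qquad w,u\in J'.$$
This is a subanalytic model of type (a) with input dimension $p$. Moreover $\max_ug_w(u)=g_w(w)=V(w)$. Replacing each query $u$ by $x(u)$ therefore turns an algorithm for $g_w$ into one for $f_w$ with the same regret.

If $\mathcal K$ is a good class for the new model, then $\{w\in J':g_w\in\mathcal K\}$ is compact. By (b), the corresponding functions $f_w$ form a compact, and hence good, class. So the original model is $C\sigma d_w^4$-solvable.

*Case (c).* Condition (c) implies (b), and it survives the $C^2$ parametrization locally. Repeat the reduction, localizing also so that $V$ is $C^2$ with bounded Hessian. Then $v\mapsto h(u,v)$ has uniformly bounded Hessian and attains its minimum, zero, at the interior point $v=0$. Hence $h(u,v)\le Q\|v\|^2$ for some $Q$. So $(g_w)$ satisfies (Q), and the model is $C\sigma d_w$-solvable. ∎

**Proof of Lemma 5.9.** Let $\mathcal K_1,\mathcal K_2,\dots$ be the $a$-good classes. Fix $f$ in their union, and let $F=\|f\|_\infty$.

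**Step 1: Selecting a class.** The union is separable in the supremum norm. So there are points $u_1,u_2,\ldots\in\mathcal X$ with $\|g-h\|_\infty=\sup_k|g(u_k)-h(u_k)|$ for all $g,h$ in it.

Define an algorithm $\mathcal A_N$ with horizon $N$ as follows. Put $m=\lfloor N^{1/20}\rfloor$ and query each of $u_1,\dots,u_m$ exactly $m^4$ times. Select the least $i\le m$ such that some member of $\mathcal K_i$ is within $1/m$ of all the sample means, or $i=1$ if there is none. Then run the algorithm of $\mathcal K_i$.

With probability at least $1-\sigma^2/m$, all sample means are within $1/m$ of the truth. Let $i^*$ be the least index with $f\in\mathcal K_{i^*}$. By compactness, there are $\epsilon>0$ and finitely many $u_k$ such that each member of $\bigcup_{i<i^*}\mathcal K_i$ differs from $f$ by more than $\epsilon$ at one of them. Thus $i^*$ is selected with probability tending to one. Selection uses at most $N^{1/4}$ rounds, so for all large $N$,
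$$\mathbb P\big(\text{the regret of }\mathcal A_N\text{ is at most }(a+\sigma)\sqrt N\big)\ge0.85.\tag{8}$$

**Step 2: Guarding against failure.** Epoch $0$ consists of one arbitrary query. Epoch $k\ge1$ consists of $N=2^{k-1}$ pairs of queries $(x_s,x_s')$, with observations $(y_s,y_s')$. The points $x_1',\dots,x_N'$ repeat the queries of epoch $k-1$. The points $x_s$ come from a fresh copy of $\mathcal A_N$ until the first time that
$$\sum_{r\le s}(y_r'-y_r)>(a+6\sigma)\sqrt N.$$
After that time we take $x_s=x_s'$.

Let $\rho_k$ be the regret of epoch $k$. Let $\Xi$ be the largest absolute partial sum of the noise differences in that epoch. The inequalities of Kolmogorov and Doob give
$$\mathbb P(\Xi>5\sigma\sqrt N)\le0.08,\qquad\mathbb E\,\Xi\le3\sigma\sqrt N.$$
The replayed points have total regret $\rho_{k-1}$. The stopping rule bounds the excess regret of the $x_s$ over the $x'_s$, so in all cases
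$$\rho_k\le2\rho_{k-1}+(a+6\sigma)\sqrt N+\Xi+2F.$$

Condition on the earlier epochs, and let $k$ be large. With probability at least $3/4$, the uninterrupted copy of $\mathcal A_N$ satisfies the bound in (8), and $\Xi\le5\sigma\sqrt N$. On that event it is never interrupted, and $\rho_k\le\rho_{k-1}+(a+\sigma)\sqrt N$. Therefore
$$\mathbb E\rho_k\le\tfrac54\,\mathbb E\rho_{k-1}+(a+9\sigma)\,2^{(k-1)/2}+2F.$$
Since $5/4<\sqrt2$, we get $\limsup_k2^{-k/2}\,\mathbb E\rho_k\le C(a+\sigma)$. Summing over $k\le\log_2T$ completes the proof. ∎

**Proof of Corollary 4.2.** Fix an integer $L$ and a format for semialgebraic subsets of $\mathbb R^{d+1}$, meaning a Boolean combination of sign conditions on polynomials of given degrees. Consider the coefficient vectors for which the resulting set is the graph of an $L$-Lipschitz function $[0,1]^d\to[-L,L]$. This is a first-order condition, so these vectors form a semialgebraic set. They parametrize a model of type (a).

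There are countably many choices of format and $L$. Likewise, there are countably many architectures and integer bounds on the weights. Apply Theorem 4.1 to the union of all these models. ∎

**Proof of Proposition 4.3.** Suppose the claim fails. Then $[0,1]^d$ is the union of the sets
$$\{w:\mathbb E_wR_T\le a\sqrt T\text{ for all }T\ge n\},$$
over integers $n$ and rationals $0<a<\sigma d/2$. These sets are closed, because the law of a finite history is continuous in $w$ in total variation. By Baire's theorem, one of them contains a ball. Put on that ball a smooth prior with $I_0<\infty$.

The Fisher information of the first $T$ rounds has trace
$$4\sigma^{-2}\,\mathbb E_w\sum_{t\le T}\|x_t-w\|^2=4\sigma^{-2}\,\mathbb E_wR_T.$$
Apply Lemma B.5 to each $x_t$ and sum over $t$. For $T\ge n$,
$$a\sqrt T\ge\frac{Td^2}{I_0+4a\sqrt T/\sigma^2}.$$
Letting $T\to\infty$ gives $a\ge\sigma d/2$, a contradiction. ∎
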